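\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dis}{\operatorname{Dis}}
\newcommand{\Exc}{\operatorname{Exc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\core}{\operatorname{core}}

\title{A Round-Optimal Active Learning Algorithm\\ for $k$-Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rittler and Chaudhuri showed that a second, targeted round of labeling makes the $k$-nearest neighbor vote more local. Their hypotheses cap $k$ near its best passive value, however, so their bound does not improve on the best passive exponent. We give an algorithm that uses any prescribed number $M$ of rounds, lets $k$ grow from round to round, and outputs an ordinary $k$-nearest neighbor classifier. Its finite sample guarantee holds in every separable metric space and assumes only that the conditional probability function is $(\alpha,L)$-smooth. Under the $\beta$-margin condition with $\alpha\beta<1$, its excess risk after $n$ labels is $O(n^{-(\beta+1)\theta_M})$, where $\theta_M=\frac{\alpha}{2\alpha+1-\alpha\beta}\big(1-(\frac{\alpha\beta}{2\alpha+1})^M\big)$. For $\alpha\le1$ we prove a matching lower bound for all $M$-round learners. Neither bound has logarithmic factors, and the constants do not depend on $M$. In particular, two rounds beat passive learning by a power of $n$, and $\Theta(\log\log n)$ rounds are necessary and sufficient to attain the fully sequential minimax rate.
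\end{abstract}

\section{Introduction}

An active learner saves labels by letting earlier answers decide which points to ask about next. Each such decision requires a round trip to the annotator, so one would like to know how much can be saved in two or three rounds. One would also like the result to be a familiar classifier, such as the $k$-nearest neighbor ($k$-NN) vote.

\citet{RC} gave a two-round algorithm of this kind. The first round locates a region where the vote is close, and the second samples from an enlargement of that region. Their main theorem bounds the disagreement with the Bayes optimal classifier, and for a given $k$ it can be tighter than the passive bound of \citet{CD}. But the same $k$ serves in both rounds, and it must be small enough for the first-round vote to be local. The noise term $k^{-1/2}$ therefore stays at its passive level, up to logarithms (Section~\ref{sec:known}). Better exponents are known for other classifiers \citep{Minsker,LCK,NS20}. Those algorithms place no limit on the number of rounds, and their guarantees exceed the lower bound by logarithmic factors.

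This paper determines the optimal rate for each number of rounds, and shows that the $k$-NN vote attains it. Suppose that $\eta(x)=\mathbb P(Y=1\mid X=x)$ is $(\alpha,L)$-smooth in the sense of \citet{CD} and satisfies the $\beta$-margin condition. (A $\kappa$-H\"older function on $[0,1]^d$ with a near-uniform marginal has $\alpha=\kappa/d$.) Put
\begin{equation}\label{eq:theta}
q:=2+\frac1\alpha,\qquad \gamma:=\frac\beta q,\qquad
\theta_M:=\frac{1+\gamma+\dots+\gamma^{M-1}}{q},\qquad
\theta_\infty:=\frac1{q-\beta}.
\end{equation}
For $\alpha\le 1$ and $\alpha\beta<1$, we show that with $n$ labels and $M$ rounds
\[
\text{minimax disagreement}\asymp n^{-\beta\theta_M},\qquad
\text{minimax excess risk}\asymp n^{-(\beta+1)\theta_M},
\]
with constants independent of $n$ and $M$. For a Lipschitz $\eta$ on the unit square with $\beta=1$, the disagreement bound of \citet{RC} is at best $n^{-1/4}$ up to logarithms. Ours is $n^{-5/16}$ with two rounds, $n^{-21/64}$ with three, and $n^{-1/3}$ with $O(\log\log n)$. The last of these also removes the logarithmic factors from the fully sequential upper bounds.

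Our algorithm never discards a region. It accepts an unlabeled point with a probability that decays polynomially in the margin of the previous vote. A misleading vote then only thins out the sample nearby, so the votes need not be accurate everywhere at once. This lets us dispense with uniform convergence, and with it the logarithms and the VC-dimension assumption. The lower bound uses a random function with $M$ nested scales, of which a learner can resolve only one per round.

\section{Related Work}

The closest work is \citet{RC}, from which we take the problem and the form of the guarantee. The smoothness condition, the probability radius, and the method of analyzing one vote by a Chernoff bound on the number of neighbors and a Hoeffding bound on their labels are due to \citet{CD}. They obtain the passive rate, which corresponds to $\theta_1$ and is optimal by \citet{AT}.

Minimax theory for non-parametric active classification starts with \citet{CN}, who assume a smooth decision boundary. For H\"older $\eta$ and near-uniform marginals, \citet{Minsker} proved the lower bound $n^{-(\beta+1)\theta_\infty}$ on the excess risk, and nearly matched it under an extra assumption. \citet{LCK} removed that assumption. Their bound is of order $(\log^4 n/n)^{(\beta+1)\theta_\infty}$, where three of the logarithms pay for adaptation to $\alpha$. The same exponent, again up to logarithms, is reached with $1$-NN classifiers by \citet{Hanneke} and, under $(\alpha,L)$-smoothness in $\mathbb R^d$, by \citet{NS20,NS21}. \citet{KYZ} show that the gain disappears if the margin condition ignores the set $\{\eta=1/2\}$. \citet{KSU} and \citet{DF} give guarantees of other types in metric spaces. Thus the exponents $\theta_1$ and $\theta_\infty$ are known. To our knowledge the upper and lower bounds for intermediate $M$ are new, as is an upper bound at $\theta_\infty$ without logarithms.

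Several of our ingredients have relatives elsewhere. Query probabilities that decay with the margin are used for linear classifiers by \citet{CGZ}, and multi-step designs for regression by \citet{CWN}. Geometric sums in the exponent, and a threshold at $\log\log n$ rounds, are familiar from batched bandits \citep{PRCS,GHRZ}, including non-parametric contextual bandits \citep{JM}. Those results concern cumulative regret, so their lower bounds can attack each batch with a separate family of instances. Here only the final classifier is scored, and one instance has to delay the learner in every round. Our argument is closer in spirit to round elimination \citep{AAAK}. Its last scale is the usual random-sign construction of \citet{AT} and \citet{Minsker}.

\section{Preliminaries}

\subsection{Setting}

Let $(\X,\rho)$ be a separable metric space with a Borel probability measure $\mu$. A query at $x$ returns an independent label with law $\mathrm{Ber}(\eta(x))$, where $\eta:\X\to[0,1]$ is measurable. We write $f:=\eta-1/2$. Closed and open balls are denoted $B(x,r)$ and $B^o(x,r)$.

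As usual, only labels are charged for. The learner may draw unlabeled points from $\mu$ and evaluate expectations under $\mu$. Our algorithm needs these expectations only up to a constant factor (Section~\ref{sec:k}).

\begin{definition}
An ``$M$-round learner with budget $n$'' submits $M$ lists of query points, of total length at most $n$, and then outputs a classifier. Each list, including its length, may depend on $\mu$, on internal randomness, and on the labels of the earlier lists.
\end{definition}

Taking $M\ge n$ gives a fully sequential learner. The lower bound allows arbitrary query points, while our algorithm queries only points obtained by rejection sampling from $\mu$.

\subsection{$k$-Nearest Neighbors and Bayes Optimal Classifier}

Given a labeled sample, let $Y_{(i)}(x)$ be the label of the $i$th closest point to $x$, with ties broken by order of appearance. The ``$k$-NN vote'' is $\hat f(x):=\frac1k\sum_{i\le k}Y_{(i)}(x)-\frac12$, and the $k$-NN classifier is $\one[\hat f\ge0]$. The Bayes optimal classifier is $g^*:=\one[f\ge0]$. We measure a classifier $g$ by its disagreement with $g^*$ and by its excess risk:
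\[
\Dis(g):=\mu(g\ne g^*),\qquad \Exc(g):=\int_{\{g\neq g^*\}}2|f|\,d\mu .
\]

\subsection{Known Finite Sample Guarantees for $k$-NN}\label{sec:known}

For $p\in(0,1)$, the ``probability radius'' of $x$ is $r(x;p):=\inf\{r:\mu(B(x,r))\ge p\}$. Continuity of measure gives
\begin{equation}\label{eq:radius}
\mu\big(B^o(x,r(x;p))\big)\le p\le\mu\big(B(x,r(x;p))\big).
\end{equation}
A point $x$ lies outside the ``effective boundary'' $\partial_{p,\Delta}$ if, for all $r\le r(x;p)$, the average of $f$ over $B(x,r)$ has the sign of $f(x)$ and magnitude at least $\Delta$. We recall the result to be improved in abridged form. It is not used in our proofs.

\begin{theorem}[Theorem 2 of \citealp{RC}]\label{thm:RC}
Suppose that $\eta$ is $(\alpha,L)$-smooth (Definition~\ref{def:smooth}), that $\mu$ has full support and $\mu(B(x,r(x;p)))\le(1+\zeta)p$ for all $x,p$, and that balls with a tie-breaking coordinate have VC-dimension $d_0<\infty$. Suppose that the round sizes $n_1,n_2$ meet certain size conditions, and that
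\begin{equation}\label{eq:cap}
3L\bar p^{\,\alpha}\le c_0\sqrt{(d_0\log n_1+\log(1/\delta))/k}
\end{equation}
for an explicit $\bar p\ge k/n_1$. Then with probability at least $1-\delta$, their two-round classifier has disagreement at most $\mu(\partial_{p',\Delta})+\delta$. Here $\Delta=\min(1/2,\sqrt{\log(2/\delta)/k})$, and $p'$ is of order $k/n_2$ times the mass outside an ``easy region''.
\end{theorem}

The gain over passive learning lies in $p'$. Under smoothness, averages of $f$ over shrinking balls around $x$ tend to $f(x)$, so $\partial_{p',\Delta}\supseteq\{|f|<\Delta\}$ however small $p'$ is. For fixed $d_0$ and $\delta$, condition \eqref{eq:cap} forces $k=O(n^{2\theta_1}\log n)$, where $n=n_1+n_2$. The bound of Theorem~\ref{thm:RC} is therefore at least
\begin{equation}\label{eq:floor}
\mu\big(|f|<c\,n^{-\theta_1}/\sqrt{\log n}\big)
\end{equation}
for some $c>0$. A better exponent requires a larger $k$ in the second round than the first round can support.

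\section{Active Algorithm}

Each round draws a fresh sample, concentrated where the previous vote was close, and computes a new vote from that sample alone. We describe the vote of round $j$ by its ``resolution'' $\Delta_j=k_j^{-1/2}$.

\subsection{Definition of Smoothness}

\begin{definition}[\citealp{CD}]\label{def:smooth}
For $\alpha>0$ and $L\ge1$, the function $\eta$ is ``$(\alpha,L)$-smooth'' if
\[
|\eta(x)-\eta(x')|\le L\,\mu\big(B^o(x,\rho(x,x'))\big)^\alpha\quad\text{for all }x,x'\in\X.
\]
\end{definition}

Requiring $L\ge1$ loses no generality. If $\mu(B^o(x,r))\ge cr^d$ for all $x$ and all $r$ up to the diameter of $\X$, then a $\kappa$-H\"older $\eta$ is smooth with $\alpha=\kappa/d$. Throughout, we set
\[
A:=4(6L)^{1/\alpha}.
\]

\subsection{How Often Should a Point Be Labeled?}

By smoothness, $f$ keeps its sign on a ball around $x$ of mass about $|f(x)|^{1/\alpha}$. For $k$ neighbors to land in that ball, the density of labeled points relative to $\mu$ should be about $k|f(x)|^{-1/\alpha}$. We substitute the previous vote for $f$, and truncate at the level where that vote stops being informative.

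\begin{definition}
For measurable $\phi:\X\to[-\frac12,\frac12]$ and $\sigma>0$, the ``acceptance function'' and the ``acceptance rate'' are
\[
w_{\phi,\sigma}(x):=\left(\frac{\sigma}{\max(\sigma,|\phi(x)|)}\right)^{1/\alpha},
\qquad Z_\phi(\sigma):=\int w_{\phi,\sigma}\,d\mu .
\]
\end{definition}

\subsection{Specification of the Number of Neighbors}\label{sec:k}

Passive $k$-NN needs about $A\Delta^{-q}$ points to reach resolution $\Delta$, and we pay only for the accepted fraction. Given the previous vote $\hat f_{j-1}$ and its resolution $\Delta_{j-1}$, we accordingly define the cost of resolution $\Delta$ in round $j$ as
\[
N_j(\Delta):=A\,\Delta^{-q}\,Z_{\hat f_{j-1}}\big(\max(\Delta,\Delta_{j-1})\big).
\]

\begin{definition}
Given a round size $n_j\ge A$, a value $\Delta\in\{1,\frac12,\frac14,\dots\}$ is ``admissible'' if
$N_j(\Delta)\le n_j<N_j(\Delta/4)$.
\end{definition}

Halving $\sigma$ divides $Z_\phi(\sigma)$ by at most $2^{1/\alpha}$, so $N_j(\Delta/2)\ge4N_j(\Delta)$. Also $N_j(1)=A$. Hence the smallest dyadic $\Delta$ with $N_j(\Delta)\le n_j$ exists and is admissible, and every admissible $\Delta$ has $\Delta^{-2}\le n_j$. The same rule still yields an admissible value if, for $\Delta<1$, we replace $N_j(\Delta)$ by any estimate in $[N_j(\Delta),4N_j(\Delta)]$.

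\subsection{Algorithm}

Algorithm~\ref{algo} puts these pieces together. Its first round is passive, because $\hat f_0=0$. It is given neither the margin parameters nor a confidence level.

\begin{algorithm}[ht]
\caption{$M$-Round Active $k$-NN}\label{algo}
\begin{algorithmic}
\STATE {\bfseries Input:} $\alpha$, $L$, and integers $n_1\le\dots\le n_M$ with $n_1\ge A$
\STATE $\hat f_0\gets0$, \ $\Delta_0\gets1$
\FOR{$j=1,\dots,M$}
\STATE Choose an admissible $\Delta_j$; set $k_j\gets\Delta_j^{-2}$ and $\sigma_j\gets\max(\Delta_j,\Delta_{j-1})$
\STATE Draw fresh $X\sim\mu$, accepting each with probability $w_{\hat f_{j-1},\sigma_j}(X)$, until $n_j$ are accepted
\STATE Query the labels of the accepted points in one batch
\STATE $\hat f_j\gets$ the $k_j$-NN vote on these $n_j$ points
\ENDFOR
\STATE {\bfseries Output:} $\hat g=\one[\hat f_M\ge0]$
\end{algorithmic}
\end{algorithm}

\subsection{Utility of the Votes}

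Far from the decision boundary the sample is sparse, and $\hat f_j$ need not be within $\Delta_j$ of $f$. An additional error of $|f|/2$ is harmless, though: it does not flip the prediction, and it changes the next acceptance function only by a constant factor. The following lemma says that this weaker accuracy survives any number of rounds. From here on, $K_\alpha$ denotes a constant that depends only on $\alpha$ and stays bounded as $\alpha$ ranges over a compact subset of $(0,\infty)$. Its value may change between statements.

\begin{lemma}\label{lem:tail}
If $\eta$ is $(\alpha,L)$-smooth, then for all $j\le M$, $x\in\X$ and $u\ge0$,
\[
\Pr\Big(|\hat f_j(x)-f(x)|>\tfrac12|f(x)|+u\Delta_j\Big)\le\min(K_\alpha,n_M)\,e^{-u^2/16}.
\]
\end{lemma}

\section{Guarantees}

\subsection{Bounding the Resolution}

The resolution $\Delta_j$ is random. We compare it with a deterministic sequence, obtained by using the true $f$ in the acceptance rate.

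\begin{definition}
The ``ideal resolutions'' are $\tau_0:=1$ and
\[
\tau_j:=\left(\frac{A\,Z_f(\tau_{j-1})}{n_j}\right)^{\alpha/(2\alpha+1)},\qquad j=1,\dots,M.
\]
\end{definition}

\begin{lemma}\label{lem:res}
If $\eta$ is $(\alpha,L)$-smooth, then $Q_j:=\max(\Delta_j/\tau_j,\tau_j/\Delta_j)$ satisfies $(\E Q_j^m)^{1/m}\le K_\alpha m^{1/(4\alpha)}$ for all $j\le M$ and all real $m\ge1$.
\end{lemma}

\subsection{Finite Sample Guarantee}

Let $b:=\frac12+\frac1{4\alpha}$.

\begin{theorem}\label{thm:main}
Suppose $\eta$ is $(\alpha,L)$-smooth, and let $\hat g$ be the output of Algorithm~\ref{algo}. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Dis(\hat g)\le\mu\Big(\big|\eta-\tfrac12\big|\le K_\alpha\,\tau_M\log^b(e/\delta)\Big)+\delta .
\]
\end{theorem}

The VC-dimension, the regularity parameter $\zeta$ and condition \eqref{eq:cap} of Theorem~\ref{thm:RC} are all absent. With two rounds of equal size, $\tau_1\asymp n^{-\theta_1}$ is the resolution of optimally tuned passive $k$-NN, and
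\[
\tau_2=\tau_1\cdot Z_f(\tau_1)^{\alpha/(2\alpha+1)}.
\]
So the acceptance rate now shrinks the margin threshold itself, which \eqref{eq:floor} shows to be the bottleneck of Theorem~\ref{thm:RC}. By dominated convergence, $\tau_2/\tau_1\to0$ whenever $\mu(\eta=1/2)=0$.

\subsection{Speedup under Margin}

\begin{definition}
For $\beta>0$, the ``$\beta$-margin condition'' holds with constant $C$ if $\mu(|f|\le t)\le Ct^\beta$ for all $t>0$.
\end{definition}

Only the range $\alpha\beta\le1$ involves small margins. Indeed, if $|f(x)|\le t<1$ for some $x$, then \eqref{eq:radius} and smoothness give $(t/L)^{1/\alpha}\le\mu(|f|\le2t)\le C(2t)^\beta$. When $\alpha\beta>1$, this keeps $|f|$ bounded away from zero.

Given a budget $n\ge2\lceil A\rceil$ and a limit of $M$ rounds, the ``doubling schedule'' uses
\[
M':=\min\big(M,\lfloor\log_2(n/\lceil A\rceil)\rfloor\big)\quad\text{rounds, of sizes}\quad n_j:=\lfloor n2^{-(M'-j+1)}\rfloor .
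\]
These sizes are valid inputs to Algorithm~\ref{algo}, and they sum to at most $n$.

\begin{cor}\label{cor:margin}
Suppose $\eta$ is $(\alpha,L)$-smooth and the $\beta$-margin condition holds with $\alpha\beta<1$. There is $K=K(\alpha,L,\beta,C)$ such that for all $M\ge1$ and $n\ge 2\lceil A\rceil$, Algorithm~\ref{algo} with the doubling schedule satisfies
\[
\E\Dis(\hat g)\le K\epsilon^{\beta},\qquad \E\Exc(\hat g)\le K\epsilon^{\beta+1},\qquad\text{where }\epsilon=n^{-\theta_M}.
\]
With probability at least $1-\delta$, both bounds hold without the expectations if $\epsilon$ is multiplied by $\log^b(e/\delta)$. If $\alpha\beta=1$, the same statements hold with $\epsilon=(\log n/n)^{\theta_M}$.
\end{cor}

\subsection{Unknown Smoothness}

The aggregation method of \citet{LCK} removes the need to know $\alpha$ and $L$, and it costs no extra rounds. Let $I:=\lceil\log n\rceil$. For $i=1,\dots,I$, run in parallel a copy of Algorithm~\ref{algo} with smoothness parameters $(i/I,\,I)$ and the doubling schedule for budget $\lfloor n/I\rfloor$. Omit any copy for which this budget is too small. Call a copy ``confident'' at $x$ if its final vote and resolution satisfy $|\hat f(x)|>I\Delta$. Let $\tilde g(x)$ be the prediction of the confident copy with the smallest index, or $1$ if there is none.

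\begin{cor}\label{cor:adapt}
Suppose $\eta$ is $(\alpha,L)$-smooth with $\alpha\le1$, and the $\beta$-margin condition holds with $\alpha\beta\le1$. There is $K=K(\alpha,L,\beta,C)$ such that for all $M\ge1$ and $n\ge K$,
\[
\E\Dis(\tilde g)\le n^{-\beta\theta_M}\log^Kn,\qquad \E\Exc(\tilde g)\le n^{-(\beta+1)\theta_M}\log^Kn .
\]
\end{cor}

\subsection{Optimality of the Scheme}

\citet{RC} left open whether other strategies could improve on theirs. Corollary~\ref{cor:margin} shows that they can, and the next theorem shows how far.

\begin{theorem}\label{thm:lower}
Let $d\ge1$ be an integer, $0<\alpha\le1/d$ and $0<\beta\le1/\alpha$. Put $L_0:=12/(\alpha\beta)$ and $C_0:=4^{d+\beta}$. There is $c=c(\alpha,\beta,d)>0$ with the following property. For all $n,M\ge1$ there is a finite union of cubes $\X\subset[0,1]^d$, equipped with the sup-norm and the uniform measure, on which every $M$-round learner with budget $n$ has
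\[
\E\Dis(\hat g)\ge c\,n^{-\beta\theta_M}\quad\text{and}\quad\E\Exc(\hat g)\ge c\,n^{-(\beta+1)\theta_M}
\]
for some $(\alpha,L_0)$-smooth $\eta$ that satisfies the $\beta$-margin condition with constant $C_0$.
\end{theorem}

For $\alpha\le1$, $\alpha\beta<1$, $L\ge L_0$ and $C\ge C_0$, Corollary~\ref{cor:margin} and Theorem~\ref{thm:lower} give the minimax rates announced in the introduction. The hard instances are $\alpha d$-H\"older with constant $L_0/2$, and they satisfy $\mu(B^o(x,r))\ge(r/2)^d$ for $r\le1$. The same rates are therefore minimax over the smaller class defined by these two properties and the margin condition.

Since $\theta_\infty-\theta_M=\theta_\infty\gamma^M$, a limit of $M$ rounds multiplies the minimax excess risk by a factor of order $n^{(\beta+1)\theta_\infty\gamma^M}$. This factor stays bounded if and only if
\[
M\ge\frac{\log\log n}{\log(1/\gamma)}-O(1).
\]

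\section{Conclusion}

With a suitable sampling rule and a growing $k$, the plain $k$-NN vote attains the minimax rate for every number of rounds. Some questions remain. At the endpoint $\alpha\beta=1$ our bounds differ by a logarithmic factor, and we do not know whether adaptation to $\alpha$ must cost one. The lower bound does not cover $\alpha>1$. Finally, all our guarantees use smoothness, so they do not replace the consistency theorem of \citet{RC}, which does not.

\appendix

\section{Additional Notation for Proofs}

We write $\|V\|_m:=(\E|V|^m)^{1/m}$, where the expectation is over the run of the algorithm. Since $\X$ is separable, $\hat f_j(x)$ is jointly measurable in $x$ and the sample, so Fubini's theorem applies. Define the normalized error
\[
D_j(x):=\frac{\big(|\hat f_j(x)-f(x)|-\frac12|f(x)|\big)_+}{\Delta_j}.
\]
Lemma~\ref{lem:tail} is a bound on $\Pr(D_j(x)>u)$. We have $D_0\le1/4$ and $Q_0=1$, and the triangle inequality gives
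\begin{equation}\label{eq:two}
|\hat f_j|\le\tfrac32|f|+D_j\Delta_j,\qquad |f|\le2|\hat f_j|+2D_j\Delta_j .
\end{equation}
The ideal resolutions satisfy
\begin{equation}\label{eq:tau}
n_j=A\tau_j^{-q}Z_f(\tau_{j-1}),\qquad n_j^{-1/2}\le\tau_j\le\tau_{j-1}\le1 .
\end{equation}
The identity is the definition. The upper bounds follow by induction, because $\tau_1^q=A/n_1\le1$ and both $Z_f$ and $n_j$ are non-decreasing. The lower bound then follows from $Z_f(\tau_{j-1})\ge Z_f(\tau_j)\ge\tau_j^{1/\alpha}$.

We also use one fact about tails. If $D\ge0$ and $\Pr(D>u)\le Ke^{-u^2/16}$ for all $u\ge 0$, with $K\ge e$, then $D^2/16$ is stochastically dominated by $\log K$ plus a standard exponential variable. Hence, for an absolute constant $c_1$,
\begin{equation}\label{eq:mom}
\|2+2D\|_m\le c_1\sqrt{m\log K}\qquad(m\ge1).
\end{equation}

\section{Theorem Proofs}

In Sections~\ref{app:one}--\ref{app:finite}, $\eta$ is $(\alpha,L)$-smooth.

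\subsection{Accuracy of a Single Round}\label{app:one}

We first show that the new vote at $x$ is accurate unless the old vote was very inaccurate on half of a ball around $x$. Fix $j\ge1$, $x\in\X$ and $v\ge1$. For each dyadic $\Delta\le1$ let
\[
h_\Delta:=\tfrac12|f(x)|+v\Delta,\qquad\text{and, if $h_\Delta<1$,}\quad B_\Delta:=B\big(x,r(x;(h_\Delta/L)^{1/\alpha})\big).
\]
Call $\Delta$ ``bad'' if $h_\Delta<1$ and $\mu(B_\Delta\cap\{D_{j-1}>4v\})>\mu(B_\Delta)/2$. For fixed $\Delta$ the ball is deterministic, so Fubini's theorem and Markov's inequality give
\begin{equation}\label{eq:bad}
\Pr(\Delta\text{ is bad})\le2\sup_{x'}\Pr\big(D_{j-1}(x')>4v\big).
\end{equation}

\begin{lemma}\label{lem:step}
$\Pr\big(D_j(x)>2v\text{ and }\Delta_j\text{ is not bad}\big)\le3e^{-v^2/4}$.
\end{lemma}

\begin{proof}
Condition on everything up to and including the choice of $\Delta:=\Delta_j$, and suppose $\Delta$ is not bad. Write $h=h_\Delta$, $k=k_j$, $\sigma=\sigma_j$ and $Z=Z_{\hat f_{j-1}}(\sigma)$. If $h\ge1$, then $|\hat f_j(x)-f(x)|\le h$ and so $D_j(x)\le v$. Assume therefore that $h<1$, which implies $k=\Delta^{-2}>v^2$.

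By \eqref{eq:radius} and smoothness, $\mu(B_\Delta)\ge(h/L)^{1/\alpha}$, and every $x'\in B_\Delta$ has $|f(x')-f(x)|\le h$. In particular $|f(x')|\le3h-2v\Delta$. If also $D_{j-1}(x')\le4v$, then \eqref{eq:two} and $\Delta,\Delta_{j-1}\le\sigma$ give
\[
\frac\Delta\sigma|\hat f_{j-1}(x')|\le\tfrac32(3h-2v\Delta)+4v\Delta\le6h .
\]
As $\Delta\le6h$ too, such an $x'$ is accepted with probability at least $(\Delta/(6h))^{1/\alpha}$. These points carry at least half the mass of $B_\Delta$.

The accepted points are i.i.d.\ with density $w_{\hat f_{j-1},\sigma}/Z$ relative to $\mu$, and admissibility gives $n_j\ge A\Delta^{-q}Z$. The expected number of accepted points in $B_\Delta$ is thus at least
\[
A\Delta^{-q}\cdot\frac12\Big(\frac hL\Big)^{1/\alpha}\Big(\frac{\Delta}{6h}\Big)^{1/\alpha}=2\Delta^{-2}=2k .
\]
By the multiplicative Chernoff bound, at least $k$ of them fall in $B_\Delta$, except with probability $e^{-k/4}\le e^{-v^2/4}$.

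When this happens, the $k$ nearest neighbors of $x$ all lie in $B_\Delta$, so their average value of $f$ is within $h$ of $f(x)$. Given the points, the labels are independent. By Hoeffding's inequality, $\hat f_j(x)$ is within $v\Delta$ of that average, except with probability $2e^{-2v^2}$. Outside the two exceptional events, $|\hat f_j(x)-f(x)|\le\frac12|f(x)|+2v\Delta$.
\end{proof}

\subsection{Controlling the Resolution}

The value $\Delta_j$ depends on the earlier votes, so \eqref{eq:bad} does not apply to it directly. A union bound over all its possible values would introduce a dependence on $n$. To avoid this, we show that $\Delta_j$ stays near $\tau_j$. Let $\nu_j$ be the deterministic probability measure with density $w_{f,\tau_j}/Z_f(\tau_j)$ relative to $\mu$, and set
\[
\Psi_j:=(2+2D_j)^{1/\alpha},\qquad G_j:=\Big(\int\Psi_j\,d\nu_j\Big)^{1/2}\ge1 .
\]

\begin{lemma}\label{lem:contract}
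For $1\le j\le M$, we have $Q_j\le\frac12Q_{j-1}+4\cdot8^{1/(2\alpha)}G_{j-1}$.
\end{lemma}

\begin{proof}
Drop the index $j-1$ from $Q,G,\Psi,D,\nu$ and $\hat f$. Take any $\Delta>0$, and put $\lambda=\max(\Delta/\tau_j,\tau_j/\Delta)$ and $\sigma=\max(\Delta,\Delta_{j-1})$.

Since $\sigma\ge\Delta_{j-1}$, \eqref{eq:two} shows that $\max(\sigma,|\hat f|)$ and $\max(\sigma,|f|)$ are within a factor $2+2D$ of each other. So $w_{\hat f,\sigma}$ is within a factor $\Psi$ of $w_{f,\sigma}$. Since $\tau_j\le\tau_{j-1}$, we have $\tau_{j-1}/Q\le\sigma\le\max(\lambda,Q)\tau_{j-1}$. So $w_{f,\sigma}$ is within a factor $\max(\lambda,Q)^{1/\alpha}$ of $w_{f,\tau_{j-1}}$. We integrate these comparisons, using Jensen's inequality $\int\Psi^{-1}d\nu\ge G^{-2}$ for the lower bound. With \eqref{eq:tau}, this gives
\[
\frac1H\le\frac{Z_{\hat f}(\sigma)}{Z_f(\tau_{j-1})}=\frac{N_j(\Delta)}{n_j}\Big(\frac{\Delta}{\tau_j}\Big)^q\le H,
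\qquad H:=G^2\max(\lambda,Q)^{1/\alpha}.
\]

If $\tau_j<\Delta_j<4\tau_j$, the lemma is immediate. If $\Delta_j\le\tau_j$, take $\Delta=\Delta_j$ and use $N_j(\Delta)\le n_j$ in the left inequality. If $\Delta_j\ge4\tau_j$, take $\Delta=\Delta_j/4$ and use $N_j(\Delta)>n_j$ in the right inequality. In both cases
\[
Q_j\le4\lambda\qquad\text{and}\qquad\lambda^{2+1/\alpha}\le G^2\max(\lambda,Q)^{1/\alpha}.
\]
If $\lambda\le Q/8$, then $Q_j\le Q/2$. Otherwise $\max(\lambda,Q)\le8\lambda$, and so $\lambda\le8^{1/(2\alpha)}G$.
\end{proof}

\begin{lemma}\label{lem:Qmom}
Suppose $K\ge e$ and $\Pr(D_i(x)>u)\le Ke^{-u^2/16}$ for all $i<j$, $x\in\X$ and $u\ge0$. Then $\|Q_j\|_m\le c_\alpha(m\log K)^{1/(4\alpha)}$ for all $m\ge1$, where $c_\alpha$ is a continuous function of $\alpha$ alone.
\end{lemma}

\begin{proof}
Let $i<j$. By Minkowski's integral inequality and \eqref{eq:mom},
\[
\|G_i\|_m^2\le\|G_i^2\|_m\le\sup_x\|\Psi_i(x)\|_m\le\Big(c_1\sqrt{\max(1,1/\alpha)\,m\log K}\Big)^{1/\alpha}.
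\]
Iterating Lemma~\ref{lem:contract} from $Q_0=1$ gives $\|Q_j\|_m\le1+8^{1+1/(2\alpha)}\max_{i<j}\|G_i\|_m$.
\end{proof}

\subsection{Towards a Finite Sample Bound}\label{app:finite}

We now combine the last two sections in one induction.

\begin{proof}[Proof of Lemmas~\ref{lem:tail} and~\ref{lem:res}]
Choose $K\ge8$, depending only on $\alpha$, such that $4+c_\alpha(\log K)^{1/(4\alpha)}\le K$. We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
\Pr(D_j(x)>u)\le Ke^{-u^2/16}\quad\text{for all $x\in\X$ and $u\ge0$}.
\end{equation}
This holds for $j=0$, because $D_0\le1/4$. Let $j\ge1$, and write $u=2v$ and $y=e^{v^2/4}$. The claimed bound is $K/y$, so we may assume $y>K$. Then $v\ge1$.

By \eqref{eq:bad} and the induction hypothesis, each fixed $\Delta$ is bad with probability at most $2Ky^{-4}\le2y^{-3}$. At most $2y+1$ dyadic values lie within a factor $2^y$ of $\tau_j$. Therefore
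\[
\Pr(\Delta_j\text{ is bad})\le(4y+2)y^{-3}+\Pr(Q_j>2^y)\le\frac{1+\E Q_j}{y}.
\]
Lemmas~\ref{lem:step} and~\ref{lem:Qmom} now give
\[
\Pr(D_j(x)>2v)\le\frac{4+c_\alpha(\log K)^{1/(4\alpha)}}{y}\le\frac Ky .
\]
This proves \eqref{eq:ind}, and Lemma~\ref{lem:res} follows from Lemma~\ref{lem:Qmom}.

It remains to prove \eqref{eq:ind} with $K=n_M$, which is at least $4$. We use the same induction, again with $y>K$ and hence $v\ge1$. Since $\Delta_j^{-2}\le n_M$, the resolution takes at most $n_M$ values. A union bound over all of them gives $\Pr(\Delta_j\text{ is bad})\le2n_M^2y^{-4}\le1/y$. Thus $\Pr(D_j(x)>2v)\le4/y\le K/y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\hat g(x)\ne g^*(x)$, then $|\hat f_M(x)-f(x)|\ge|f(x)|$, and so
\[
|f(x)|\le2D_M(x)\Delta_M\le2D_M(x)Q_M\tau_M .
\]
By Cauchy--Schwarz, \eqref{eq:mom} and Lemmas~\ref{lem:tail} and~\ref{lem:res}, we have $\|2D_M(x)Q_M\|_m\le K_0m^b$ for all $m\ge1$, where $K_0$ depends only on $\alpha$. Put $s_m:=eK_0m^b\tau_M$. Markov's inequality gives
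\begin{equation}\label{eq:point}
\Pr\big(\hat g(x)\ne g^*(x)\big)\le e^{-m}\big(s_m/|f(x)|\big)^m\qquad\text{whenever }f(x)\neq0 .
\end{equation}
Take $m=2\log(e/\delta)$. By Fubini's theorem, $\E\,\mu(\hat g\ne g^*,\ |f|>s_m)\le\delta^2$. By Markov's inequality, this mass is at most $\delta$ with probability at least $1-\delta$. All other disagreements lie in $\{|f|\le s_m\}$.
\end{proof}

\subsection{Rates under the Margin Condition}

For $s,p>0$ we have $\int\min(1,s/|f|)^p\,d\mu=\int_0^1\mu(|f|<sy^{-1/p})\,dy$. The margin condition therefore gives
\begin{equation}\label{eq:int}
\int\min(1,s/|f|)^p\,d\mu\le
\begin{cases}
Cs^\beta\,p/(p-\beta)&\text{if }p>\beta,\\
s^\beta\big(1+C\beta\log(1/s)\big)&\text{if }p\ge\beta\text{ and }s\le1.
\end{cases}
\end{equation}
For the second line, bound the integrand by $1$ when $y\le s^\beta$ and by $Cs^\beta/y$ otherwise.

\begin{lemma}\label{lem:rate}
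Assume the $\beta$-margin condition with $\alpha\beta\le1$. Under the doubling schedule, $\tau_{M'}\le K_\alpha A\,(C'/n)^{\theta_M}$ with $C'=1+C\beta\log n$. If $\alpha\beta<1$, this also holds with $C'=C/(1-\alpha\beta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:tau} and \eqref{eq:int} with $p=1/\alpha$, we have $Z_f(\tau_j)\le C'\tau_j^\beta$ for all $j$. Taking $j=0$ shows $C'\ge1$. Since $n_j\ge n2^{-(M'-j+2)}$,
\[
\tau_j\le\big(2^{M'-j+2}AC'/n\big)^{1/q}\,\tau_{j-1}^{\gamma},
\qquad\text{and so}\qquad
\tau_{M'}\le2^{\sum_{i\ge0}(i+2)\gamma^i/q}\,(AC'/n)^{\theta_{M'}} .
\]
The series is bounded in terms of $\alpha$, because $\gamma\le1/(2\alpha+1)$. Also $\theta_{M'}\le\theta_M\le\theta_\infty\le1/2$, so $(AC')^{\theta_{M'}}\le A^{1/2}(C')^{\theta_M}$. This settles the case $M'=M$. If $M'<M$, then $n\le2^{M'+1}\lceil A\rceil$ and $\theta_M-\theta_{M'}\le\gamma^{M'}/2$. Hence $n^{\theta_M-\theta_{M'}}\le K_\alpha A^{1/2}$, which completes the proof.
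\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Let $m\ge\beta+2$ and $a\in\{0,1\}$, and let $s=s_m$ be as in \eqref{eq:point} for the run with $M'$ rounds. Split $\int_{\{\hat g\ne g^*\}}|f|^a\,d\mu$ according to whether $|f|\le s$. The part with $|f|\le s$ is at most $Cs^{\beta+a}$. By \eqref{eq:point} and \eqref{eq:int}, the other part has expectation at most
\[
e^{-m}s^a\int\min(1,s/|f|)^{\beta+1}d\mu\le e^{-m}(\beta+1)Cs^{\beta+a}.
\]
Taking $m=\beta+2$ and applying Lemma~\ref{lem:rate} gives the bounds in expectation. For the other statement, take $m=\beta+2+\log(1/\delta)$, so that $e^{-m}\le\delta/2$. By Markov's inequality, with probability at least $1-\delta$ the second part is at most $(\beta+1)Cs^{\beta+a}$ for both values of $a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Let $i^*=\lfloor\alpha I\rfloor$ and $\alpha'=i^*/I$. For large $n$ we have $L\le I$ and $\alpha'\ge\alpha/2$. The constant $A$ of copy $i^*$ is then at most a fixed power of $\log n$, so this copy is not omitted. Masses are at most $1$, so $\eta$ is $(i/I,I)$-smooth for every $i\le i^*$.

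Fix $x$. By Lemma~\ref{lem:tail}, except with probability $Ine^{-I^2/16}\le n^{-\beta-1}$, every copy $i\le i^*$ that is run has final normalized error $D(x)\le I$. On this event, any such copy that is confident at $x$ is correct, since a wrong prediction would give $|\hat f(x)-f(x)|=|\hat f(x)|+|f(x)|>I\Delta+|f(x)|$. So $\tilde g$ can err at $x$ only if copy $i^*$ is not confident there. In that case \eqref{eq:two} gives $|f(x)|\le4I\Delta^*$, where $\Delta^*$ is the final resolution of copy $i^*$. Integrating over $x$,
\[
\E\Dis(\tilde g)\le C\,\E(4I\Delta^*)^\beta+n^{-\beta-1},\qquad
\E\Exc(\tilde g)\le2C\,\E(4I\Delta^*)^{\beta+1}+n^{-\beta-1}.
\]
By Lemmas~\ref{lem:res} and~\ref{lem:rate}, $\|\Delta^*\|_{\beta+1}$ is at most $n^{-\theta'_M}$ times a fixed power of $\log n$, where $\theta'_M$ is given by \eqref{eq:theta} with $\alpha'$ in place of $\alpha$. On $[\alpha',\alpha]$, the derivative of $\theta_M$ in the smoothness exponent is at most $(1-\gamma)^{-2}$, whatever $M$ is. Since $\alpha-\alpha'\le1/\log n$, the factor $n^{\theta_M-\theta'_M}$ is bounded.
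\end{proof}

\subsection{Construction of the Hard Instances}

Let $\alpha,\beta,d$ be as in Theorem~\ref{thm:lower}, and put $\kappa:=\alpha d$. Then $\kappa\le\min(1,d/\beta)$ and $\kappa q=d+2\kappa$. Cubes are closed, and distances are in the sup-norm. The ``core'' of a cube is the concentric cube of half the side.

Fix a depth $J\ge1$ and integers $0=m_0<m_1<\dots<m_J$ with
\begin{equation}\label{eq:gap}
m_{j+1}-m_j\ge2/(\alpha\beta)\qquad(0\le j<J).
\end{equation}
Define
\[
\ell_j:=2^{-m_j},\quad t_j:=\ell_j^\kappa/4,\quad e_j:=\lceil\alpha\beta m_j\rceil,\quad V_j:=2^{-de_j},\quad \ell'_j:=\ell_j2^{e_j-e_{j+1}}\ \ (j<J).
\]
By \eqref{eq:gap} and $\alpha\beta\le1$, we have $2\le e_{j+1}-e_j\le m_{j+1}-m_j$. Hence
\begin{equation}\label{eq:vol}
\ell_{j+1}\le\ell'_j\le\ell_j/4,\qquad 2^{-d}(4t_j)^\beta\le V_j\le(4t_j)^\beta .
\end{equation}

\paragraph{The marginal.} Let $\X$ be the union of the cores of all dyadic cubes of side $\ell_J$ in $[0,1]^d$, and let $\mu$ be uniform on $\X$. Its density is $2^d$, and each dyadic cube of side at least $\ell_J$ has mass equal to its volume. Moreover,
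\begin{equation}\label{eq:ball}
\mu(B^o(x,r))\ge(r/2)^d\qquad(x\in\X,\ 0<r\le1).
\end{equation}
As $\mu$ is a product measure, it suffices to check this for $d=1$. If $r\le2\ell_J$, the core containing $x$ contributes at least $2\min(r,\ell_J/2)\ge r/2$. Otherwise, periodicity gives mass at least $\lfloor r/\ell_J\rfloor\ell_J\ge r/2$.

\paragraph{The cells.} For each $j<J$ and each dyadic cube $S$ of side $\ell_j$, choose $F_S$ uniformly among the dyadic cubes of side $\ell'_j$ that tile $\core(S)$. For each dyadic cube $S$ of side $\ell_J$, choose a uniform sign $\xi_S\in\{\pm1\}$. All choices are independent, and $\omega$ denotes their collection.

The only ``cell'' of level $0$ is $[0,1]^d$. The children of a level-$j$ cell $S$ are the dyadic cubes of side $\ell_{j+1}$ that tile $F_S$, and these are the cells of level $j+1$. All level-$j$ cells have the same number of children, and the level-$j$ cells have total volume $V_j$.

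\paragraph{The function.} On a level-$j$ cell $S$, define
\[
\phi_S(x):=\begin{cases}
t_{j+1}+(t_j-t_{j+1})\min\big(1,4\dist(x,F_S)/\ell_j\big)^{d/\beta}&\text{if }j<J,\\[2pt]
\xi_St_J+(1-\xi_S)\,t_J\cdot4\dist(x,\core(S))/\ell_J&\text{if }j=J.
\end{cases}
\]
Let $f_\omega(x):=\phi_S(x)$, where $S$ is a deepest cell containing $x$. This is well defined because $\phi_S=t_j$ on the boundary $\partial S$. On level-$j$ cells we have $|f_\omega|\le t_j$, so $\eta_\omega:=\frac12+f_\omega$ takes values in $[\frac14,\frac34]$.

\begin{lemma}\label{lem:valid}
Every $\eta_\omega$ is $\kappa$-H\"older with constant $L_0/2$, is $(\alpha,L_0)$-smooth on $\X$, and satisfies the $\beta$-margin condition with constant $C_0$.
\end{lemma}

\begin{proof}
Let $\Lambda=2/(\alpha\beta)$, so that $\Lambda\ge2\max(1,d/\beta)$. For $z,z'\in[0,1]$ we have $|z-z'|\le|z-z'|^\kappa$ and $|z^{d/\beta}-(z')^{d/\beta}|\le\max(1,d/\beta)|z-z'|^\kappa$. Since $t_j(4/\ell_j)^\kappa\le1$, each $\phi_S$ is $\kappa$-H\"older on $S$ with constant $\Lambda$. Next, for $x$ in a level-$j$ cell $S$,
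\begin{equation}\label{eq:edge}
|f_\omega(x)-t_j|\le\Lambda\dist(x,\partial S)^\kappa .
\end{equation}
Outside the core this holds because $f_\omega=\phi_S$ there. Inside the core, the left side is at most $2t_j\le2(\ell_j/4)^\kappa$, while $\dist(x,\partial S)\ge\ell_j/4$.

Given $x,x'$, let $S$ be a deepest cell containing both. If $x$ lies in no child of $S$, then $f_\omega(x)=\phi_S(x)$. Otherwise $x$ lies in a child that does not contain $x'$, and \eqref{eq:edge} for that child gives $|f_\omega(x)-\phi_S(x)|\le\Lambda\|x-x'\|^\kappa$. The same holds with $x$ and $x'$ exchanged. Thus $f_\omega$ is $\kappa$-H\"older with constant $3\Lambda=L_0/2$. By \eqref{eq:ball}, $r^\kappa\le2\mu(B^o(x,r))^\alpha$, which gives smoothness.

For the margin condition, note that $|f_\omega|\ge t_J$ on $\X$, and that $C_0s^\beta\ge1$ for $s\ge t_0$. So let $t_{j+1}\le s<t_j$ for some $j<J$. Outside the level-$j$ cells, $f_\omega\ge t_j>s$. Inside a level-$j$ cell $S$, the inequality $|f_\omega(x)|\le s$ forces $\dist(x,F_S)\le(\ell_j/4)(s/t_j)^{\beta/d}$. Such points lie in a cube of side $2\max(\ell'_j,\ell_j(s/t_j)^{\beta/d})$. Summing over $S$ and using \eqref{eq:vol},
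\[
\mu(|f_\omega|\le s)\le4^d\max\big(V_{j+1},V_j(s/t_j)^\beta\big)\le4^d(4s)^\beta=C_0s^\beta .\qedhere
\]
\end{proof}

\subsection{Proof of the Lower Bound}

Fix a learner. Draw $\omega$, then a path of cells $S_0\supset S_1\supset\dots\supset S_J$ by choosing a uniform child at each step, and then a point $X^*$ from $\mu$ conditioned on $S_J$. The learner sees none of these. Given $\omega$, the cell $S_j$ is uniform among the $V_j/\ell_j^d$ cells of level $j$.

Let $\omega^j$ be obtained from $\omega$ by redrawing independently the choices attached to $S_j$ and to all its subcubes. Write $P$ for the joint law when labels follow $\eta_\omega$, and $P_j$ for the joint law when labels follow $\eta_{\omega^j}$. In both cases the path is the one drawn from $\omega$. The cell $S_j$ is selected without reference to the choices attached to cubes of side at most $\ell_j$. This has two consequences.
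\begin{enumerate}
\item[(i)] The pair $(\omega^j,S_j)$ has the same law as $(\omega,S_j)$.
\item[(ii)] Given $(\omega^j,S_j)$, the original choices inside $S_j$ still have their prior law. So for $j<J$, the cell $S_{j+1}$ is uniform among the dyadic cubes of side $\ell_{j+1}$ in $\core(S_j)$. For $j=J$, the original sign $\xi_{S_J}$ is uniform and independent of $X^*$.
\end{enumerate}
Under $P_j$, the learner's run is conditionally independent of $\omega$, the path and $X^*$, given $\omega^j$.

\begin{lemma}\label{lem:change}
Let $\varepsilon\ge0$. Answer the queries one at a time, in order, and stop just before the number of answered queries in $S_j$ would exceed $\varepsilon^2t_j^{-2}$. Let $E$ be an event determined by $\omega$, $\omega^j$, the path, $X^*$, the learner's internal randomness, and the labels revealed before stopping. Then $P(E)\le P_j(E)+4\varepsilon$.
\end{lemma}

\begin{proof}
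Condition on all the listed variables other than the labels; they have the same law under $P$ and $P_j$. The functions $\eta_\omega$ and $\eta_{\omega^j}$ agree outside $S_j$. Inside $S_j$ they differ by at most $2t_j$ and lie in $[\frac14,\frac34]$. Since $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$, each label from $S_j$ contributes at most $64t_j^2/3$ to the divergence. By the chain rule, the stopped label sequences have divergence at most $64\varepsilon^2/3$. By Pinsker's inequality, their total variation distance is at most $\sqrt{32/3}\,\varepsilon\le4\varepsilon$.
\end{proof}

The next lemma says that a learner who places few queries in $S_J$ must often err.

\begin{lemma}\label{lem:leaf}
Let $T$ be the total number of queries in $S_J$. If $P(T>\varepsilon^2t_J^{-2})+4\varepsilon\le\frac14$ for some $\varepsilon>0$, then for some $\omega$,
\[
\E\Dis(\hat g)\ge V_J/4\qquad\text{and}\qquad\E\Exc(\hat g)\ge t_JV_J/2 .
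\]
\end{lemma}

\begin{proof}
Let $g^*_\omega$ be the Bayes optimal classifier for $\eta_\omega$, so that $g_\omega^*(X^*)=\one[\xi_{S_J}=1]$. By (ii), $P_J(\hat g(X^*)=g^*_\omega(X^*))=1/2$. By Lemma~\ref{lem:change},
\[
P\big(\hat g(X^*)=g^*_\omega(X^*),\ T\le\varepsilon^2t_J^{-2}\big)\le\tfrac12+4\varepsilon .
\]
Hence $P(\hat g(X^*)\ne g^*_\omega(X^*))\ge1/4$, and this remains true conditionally on some value of $\omega$. Under $P$, given $\omega$ and the run, $X^*$ has law $\mu$ conditioned on the union of the level-$J$ cells. That union has mass $V_J$, and $|f_\omega|=t_J$ at all its points in $\X$.
\end{proof}

We now show that a learner who has placed few queries in $S_j$ cannot aim the following round at $S_{j+1}$. Let $T_j$ be the number of queries in $S_j$ during rounds $1,\dots,j$, with $T_0=0$.

\begin{lemma}\label{lem:round}
For $0\le j<J$, $\varepsilon\ge0$ and $U>0$,
\[
P\big(T_j\le\varepsilon^2t_j^{-2},\ T_{j+1}>U\big)\le4\varepsilon+\frac{n\,2^d\ell_{j+1}^d}{V_jU}.
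\]
\end{lemma}

\begin{proof}
We have $T_j\le\varepsilon^2t_j^{-2}$ exactly when all labels of rounds $1,\dots,j$ are revealed before the stop in Lemma~\ref{lem:change}. Together with the internal randomness, those labels determine the queries of round $j+1$. So Lemma~\ref{lem:change} applies to the event in question, and it remains to bound $P_j(T_{j+1}>U)$. Under $P_j$, condition on $\omega^j$ and the whole run. By (i) and (ii), each query point lies in $S_{j+1}$ with probability at most
\[
\frac{\ell_j^d}{V_j}\cdot\Big(\frac{2\ell_{j+1}}{\ell_j}\Big)^d=\frac{2^d\ell_{j+1}^d}{V_j}.
\]
There are at most $n$ queries, so Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:valid} and~\ref{lem:leaf} and \eqref{eq:vol}, it suffices to choose $J$ and $m_1,\dots,m_J$ such that \eqref{eq:gap} holds, the hypothesis of Lemma~\ref{lem:leaf} holds, and $t_J\ge c\,n^{-\theta_M}$. Here and below, constants depend only on $\alpha,\beta,d$. Let
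\[
K_1:=\kappa q\Big(\frac{2}{\alpha\beta}+\frac4{1-\gamma}\Big).
\]

\emph{Case 1: $\gamma^{M-1}\log_2n\ge K_1$.} Take $J=M$ and $\varepsilon_0=0$, and for $1\le j\le M$ set
\[
\varepsilon_j:=2^{-(M-j+6)},\qquad
m_j:=\Big\lceil\gamma m_{j-1}+\frac{\log_2n+2d+3(M-j+6)}{\kappa q}\Big\rceil .
\]
We have $m_1\ge(\log_2n)/(\kappa q)$. As $\kappa q\ge1$, we also have $m_{j+1}-m_j\ge\gamma(m_j-m_{j-1})-4$. So every gap is at least $\gamma^{M-1}(\log_2n)/(\kappa q)-4/(1-\gamma)$, and \eqref{eq:gap} holds.

The definition of $m_j$ gives $\ell_j^{d+2\kappa}\le\ell_{j-1}^{\kappa\beta}\,\varepsilon_j^3/(4^dn)$. With \eqref{eq:vol}, this yields
\[
\frac{n\,2^d\ell_j^d}{V_{j-1}}\le\varepsilon_j^3\ell_j^{-2\kappa}\le\varepsilon_j^3t_j^{-2}.
\]
If $T_M>\varepsilon_M^2t_M^{-2}$, there is a first $j\ge1$ with $T_j>\varepsilon_j^2t_j^{-2}$. By Lemma~\ref{lem:round}, a given $j$ is the first with probability at most $4\varepsilon_{j-1}+\varepsilon_j$. The learner has only $M$ rounds, so $T=T_M$, and
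\[
P\big(T>\varepsilon_M^2t_M^{-2}\big)+4\varepsilon_M\le5\sum_{j=1}^M\varepsilon_j\le\frac5{32}<\frac14 .
\]
Finally, unrolling the recursion gives
\[
m_M\le\frac{\theta_M}{\kappa}\log_2n+\sum_{i\ge0}\gamma^i\big(1+2d+3(i+6)\big).
\]
The series does not depend on $M$ or $n$, so $t_M\ge c\,n^{-\theta_M}$.

\emph{Case 2: $\gamma^{M-1}\log_2n<K_1$.} Now $n^{\theta_\infty-\theta_M}\le2^{K_1}$, so it is enough to reach $t_J\ge c\,n^{-\theta_\infty}$. This is the known sequential bound, which we rederive within the present construction. Take $J=1$, $\varepsilon=2^{-5}$ and
\[
m_1:=\Big\lceil\frac{\log_2n+d+15}{\kappa(q-\beta)}+\frac2{\alpha\beta}\Big\rceil .
\]
Then \eqref{eq:gap} holds and $t_1\ge c\,n^{-\theta_\infty}$. Under $P$, given $\omega$ and the run, $S_1$ is uniform among the level-$1$ cells. Hence
\[
\E T\le\frac{n\ell_1^d}{V_1}\le n\,2^d\,\ell_1^{\kappa(q-\beta)}\,\ell_1^{-2\kappa}\le\varepsilon^3t_1^{-2}.
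\]
By Markov's inequality, $P(T>\varepsilon^2t_1^{-2})+4\varepsilon\le5\varepsilon<1/4$.
\end{proof}

\end{document}
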